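# Dimension-Free Limits on the Box Discrepancy of Fourier Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the box discrepancy of Avron, Sindhwani, Yang and Mahoney can be made in high dimension. Normalized as a root mean square error, it is of order $s^{-1/2}$ for $s$ Monte Carlo features. Our main tool is a dimension-free inequality: at the center of a box, an exponential sum with $s$ terms is at most $s$ times its root mean square over the box.

For the Gaussian kernel on a cube, with the dimension $d$ large and $s$ polynomial in $d$, we prove three results. If typical kernel values are bounded away from 1, no frequencies with weights summing to one have error below $c/s$. If they are also bounded away from 0, the optimal error with non-negative weights has exact order $\max(s,d)^{-1/2}$. At fixed bandwidth, an explicit equal-weight sequence has error $O(s^{-\alpha})$ with $\alpha=0.6766\ldots$, and $\alpha$ is optimal among frequency sets with at most two values per coordinate. This last gain does not carry over to the Gram matrix of uniformly distributed data. Whether $\alpha$ is optimal among all frequency sets remains open.

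## 1 Introduction

Fourier feature maps (Rahimi and Recht, 2007) replace a shift-invariant kernel $k(x,z)=g(x-z)$ by a sum of $s$ complex exponentials. Training and prediction costs grow with $s$, so one wants the most accurate sum of a given length.

Avron et al. (2014) measure accuracy by the *box discrepancy*. Up to normalization, it is the root mean square error over a box containing all differences of data points. They show that Monte Carlo (MC) frequencies achieve the rate $s^{-1/2}$. They then lower the discrepancy numerically by optimizing frequencies or non-negative weights, in dimensions as large as 119, and leave the design of good sequences open.

We ask how far any such optimization can go. In fixed dimension, quadrature rules approximate the Gaussian kernel faster than every power of $s$ (Dao et al., 2017). We study the regime where $s$ is only polynomial in $d$.

The difficulty is that the kernel underlying the box discrepancy, a product of sinc functions, changes sign. The known lower bound arguments need a non-negative kernel, and passing to one costs a factor $2^d$ in the squared error. The negative values have a real effect: we use them to build a sequence that beats MC by a power of $s$ (Section 3). We then show that the factor $2^d$ can always be replaced by $s$ (Section 4).

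The table gives the consequences for the Gaussian kernel on a cube, with $s\le d^m$ for fixed $m$ and $d$ large. Here $\tau$ is the average of $-\log g$ over the cube, and constants are suppressed.

| Bandwidth | Weights | Optimal error |
|---|---|---|
| any with $\tau\ge\tau_0>0$ | complex, summing to 1 | at least $1/s$ |
| $\tau_0\le\tau\le\tau_1$ | non-negative | $\max(s,d)^{-1/2}$ |
| fixed as $d\to\infty$ | equal | between $1/s$ and $s^{-\alpha}$ |
| fixed as $d\to\infty$ | equal, two values per coordinate | $s^{-\alpha}$ |

The second row shows that, for moderate bandwidths and $d\le s\le d^m$, the adaptive and weighted sequences of Avron et al. can improve on MC by at most a constant factor. Section 5 treats this case, and also quantifies what the box discrepancy says about the Gram matrix.

## 2 Preliminaries

### 2.1 Notation

Let $\operatorname{sinc}x=\sin x/x$, and let $x_*=4.4934\ldots$ be the positive point where it attains its global minimum. Put

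$$\rho=-\operatorname{sinc}x_*=0.21723\ldots,\qquad \alpha=\tfrac12\log_2\frac{2}{1-\rho}=0.67667\ldots$$

We use four probability measures on the line:

- $\mu$ is uniform on $[-1,1]$;
- $U$ is uniform on $[-\frac12,\frac12]$;
- $\Delta=U*U$ has density $1-|z|$ on $[-1,1]$;
- $\eta$ has density $|z|$ on $[-1,1]$.

Thus

$$\mu=\tfrac12\Delta+\tfrac12\eta. \tag{1}$$

Superscripts denote product measures and hats denote characteristic functions. We write $\|\cdot\|$ for the norm of $L^2(\mu^d)$ and $\|\cdot\|_\Delta$ for that of $L^2(\Delta^d)$.

The *rank* $\operatorname{rk}f$ of a continuous function on $\mathbb R^d$ is the dimension of the span of its translates. An exponential sum with $s$ terms has rank at most $s$. Rank is subadditive, and fixing some of the variables does not increase it.

### 2.2 Related Work

Upper bounds for Fourier features have been sharpened using Halton points (Huang et al., 2024), randomized quasi-Monte Carlo (Huang and Huang, 2025), and quadrature (Dao et al., 2017; Belhadji et al., 2024). Their gains in rate are for fixed dimension. Avron et al. (2017) prove lower bounds for independent random frequencies, in a spectral norm.

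The closest work to ours is Vybíral (2020, Theorem 7). It states that if $F$ is an exponential sum with $s$ terms and $X,X'$ are independent and identically distributed, then

$$|F(0)|^2\le s\,\mathbb E|F(X-X')|^2. \tag{2}$$

Khare (2019), Hinrichs et al. (2021), and Krieg and Vybíral (2023) refine this and derive quadrature lower bounds for kernels that are sums of squares. The uniform law on a box is not a mixture of laws of such differences, and Theorem 1 shows that (2) fails for it by a power of $s$. The domination $\Delta\le2\mu$ gives only $|F(0)|^2\le 2^ds\|F\|^2$. Our Lemma 3 is a form of Vybíral's trace argument. The new step is to apply it twice, on random sets of coordinates.

For the supremum of an $s$-term sum over the whole cube, Gao et al. (2022) prove a bound $s^{O(d)}$ with a nearly matching lower bound. Dimension-free inequalities are known for polynomials of bounded degree (Becker et al., 2023). On the Boolean cube, reverse noise inequalities for sparse functions (Lovett and Zhang, 2015; De et al., 2016) are analogous in spirit to Theorem 2. We use none of these results.

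### 2.3 Box Discrepancy: an Overview

Let the data lie in $\prod_k[-b_k/2,b_k/2]$. We divide coordinate $k$ by $b_k$, so that differences fill $[-1,1]^d$, and write $g$ for the kernel profile in these coordinates, with $g(0)=1$. Frequencies $w_l\in\mathbb R^d$ and weights $\xi_l$ give the approximation and error

$$F(t)=\sum_{l=1}^s\xi_le^{iw_l\cdot t},\qquad E(F)=\|F-g\|.$$

By the average case theorem of Avron et al. (2014), $E^2$ is the squared box discrepancy multiplied by $\pi^d/\prod_kb_k$. For MC frequencies,

$$\mathbb E\,E(F)^2=(1-\|g\|^2)/s. \tag{3}$$

We take infima of $E$ over all frequencies, with repetitions allowed, and over four classes of weights:

- $E_{\rm eq}(s)$ uses $\xi_l=1/s$, as in their global and greedy sequences;
- $E_+(s)$ uses $\xi_l\ge0$ without normalization, as in their weighted sequences;
- $E_1(s)$ uses complex weights summing to one;
- $E_{\mathbb R}(s)$ uses arbitrary real weights.

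The *Gaussian kernel on a cube*, with bandwidth $\sigma$ and all $b_k=b$, is

$$g(t)=e^{-\beta|t|^2},\qquad \beta=\frac{b^2}{2\sigma^2},\qquad \tau=\frac{\beta d}{3}.$$

*Fixed bandwidth* means that $\beta$ is fixed. Then $\|g\|$ and $\|g\|_\Delta$ are exponentially small in $d$. *Moderate bandwidth* means that $\tau$ stays in a compact subinterval of $(0,\infty)$, as it does when $\sigma$ is comparable to typical distances.

## 3 Two-Level Feature Maps: Our Construction

Two frequencies that differ by $x_*$ in one coordinate give negatively correlated features. Algorithm 1 uses this in every available coordinate.

> **Algorithm 1: Two-Level Fourier Features**
>
> **Input:** Box parameters $b_1,\dots,b_d$ and size $s\le2^d$.
>
> 1. Write each $l\in\{0,\dots,s-1\}$ in binary as $l=\sum_k l_k2^{k-1}$.
> 2. Use the frequency $x_*(l_1/b_1,\dots,l_d/b_d)$, in the original coordinates, with weight $1/s$.

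Let $H_s$ be the resulting sum in the rescaled coordinates. Increasing $s$ only appends frequencies. Proofs for this section and the following ones are in the Appendix.

**Theorem 1 (Error of the Two-Level Sequence).** *Let $s\le2^d$. Then $\|H_s\|\le5s^{-\alpha}$, and $\|H_s\|=s^{-\alpha}$ if $s$ is a power of two. Hence, for every kernel,*

$$E(H_s)\le5s^{-\alpha}+\|g\|.$$

*If the mean $\bar g=\int g\,d\mu^d$ lies in $[0,1]$, then*

$$E_{\rm eq}(s)\le6s^{-\alpha}+\|g-\bar g\|.$$

*For the Gaussian kernel on a cube, $\|g-\bar g\|\le Cd^{-1/2}$ for all $\beta$, with $C$ absolute.*

So the Gaussian kernel admits error $O(s^{-\alpha})$ at every bandwidth once $d\ge s^{2\alpha}$. At fixed bandwidth, $d\ge C_\beta\log(2s)$ suffices.

Call a frequency set *two-level* if each coordinate takes at most two values on it. The values may depend on the coordinate, and the set need not be a product.

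**Theorem 2 (Optimality Among Two-Level Sets).** *Every $s$-term sum $F$ with two-level frequencies and complex weights satisfies $|F(0)|\le s^\alpha\|F\|$. If the weights sum to one, then $E(F)\ge s^{-\alpha}-\|g\|$.*

The first inequality is an equality for $H_s$ when $s\le 2^d$ is a power of two.

## 4 Theoretical Analysis and Dimension-Free Lower Bounds

We now allow arbitrary frequencies. The basic tool compares a dependent pair of random vectors with an independent pair.

**Lemma 3 (Coupling Bound).** *Let $\operatorname{rk}f\le r$. Let $X,Y$ be bounded random vectors with any joint law, and let $X',Y'$ be independent with the same marginal laws. Then*

$$\big(\mathbb E|f(X+Y)|\big)^2\le r\,\mathbb E|f(X'+Y')|^2.$$

**Theorem 4 (Dimension-Free Inequality).** *If $f:\mathbb R^d\to\mathbb C$ is continuous and $\operatorname{rk}f\le r$, then*

$$|f(0)|^2\le r\min(r,2^d)\,\|f\|^2.$$

No separation of frequencies or bound on coefficients is needed. The idea is to read (1) as a fair coin toss in each coordinate, choosing between $\Delta$ and $\eta$. One use of Lemma 3 collapses all the $\Delta$-coordinates to zero at once. The remaining law is a mixture of laws of differences $X-X'$, so the lemma applies again.

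**Corollary 5 (Arbitrary Kernels).** *For every shift-invariant kernel and every box,*

$$E_1(s)\ge\max\{s^{-1},(2^ds)^{-1/2}\}-\|g\|.$$

*If $\|g\|\le1/(2s)$ and $s\le2^d$, then*

$$\frac1{2s}\le E_1(s)\le E_{\rm eq}(s)\le6s^{-\alpha}.$$

This follows from the triangle inequality and Theorems 1 and 4. Its hypotheses hold for Gaussian and Laplacian kernels of fixed bandwidth whenever $s\le e^{cd}/2$, where $c>0$ depends on the bandwidth.

For the Gaussian kernel, we can remove the requirement that $\|g\|$ be small.

**Theorem 6 (The $1/s$ Barrier).** *Fix an integer $m\ge1$ and $\tau_0>0$. There are $c>0$ and $d_0$ such that, for the Gaussian kernel on a cube with $d\ge d_0$, any $\tau\ge\tau_0$, and $s\le d^m$,*

$$E_1(s)\ge c/s.$$

Some lower bound on $\tau$ is necessary, since the zero frequency has vanishing error as $\tau\to0$.

## 5 Limits of Adaptive Sequences

**Adaptive and Weighted Sequences.** At moderate bandwidth we can determine the optimal order.

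**Theorem 7 (Moderate Bandwidth).** *Fix an integer $m\ge1$ and $0<\tau_0\le\tau_1$. Consider the Gaussian kernel on a cube with $\tau\in[\tau_0,\tau_1]$. For all large $d$, with the threshold and the constants depending only on $m,\tau_0,\tau_1$:*

1. $E_+(s)\asymp\max(s,d)^{-1/2}$ *for $1\le s\le d^m$.*
2. $E_{\rm eq}(s)\asymp\max(s,d)^{-1/2}$ *for $d^{1/(2\alpha)}\le s\le d^m$.*
3. $E_{\mathbb R}(s)\asymp d^{-j/2}$ *for integers $1\le j\le m$ and $(2d+1)^{j-1}\le s\le\frac12\binom dj$.*

Avron et al. impose $\xi\ge0$ because their feature map uses $\sqrt{\xi_l}$. Theorem 7 shows what this constraint costs. At $s=2d+1$, unconstrained real weights reach order $1/s$, while non-negative weights remain at order $s^{-1/2}$.

**Quality of the Gram Matrix.** Avron et al. observed that lowering the discrepancy on the full box sometimes raised the error in the Gram matrix. We show that this can occur even for uniform data.

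Two independent uniform data points have a difference with law $\Delta^d$. The mean absolute and root mean square errors of an off-diagonal Gram entry are therefore

$$G_1(F)=\int|F-g|\,d\Delta^d,\qquad G_2(F)=\|F-g\|_\Delta.$$

MC frequencies give $\mathbb E\,G_2^2\le1/s$. Put $\epsilon_g=\max(\|g\|,\|g\|_\Delta)$, which is exponentially small in $d$ at fixed bandwidth.

**Proposition 8 (From the Box to the Gram Matrix).**

1. *Every $s$-term sum satisfies $G_1\le\sqrt s\,(E+\epsilon_g)+\epsilon_g$.*
2. *For all large $s$ and $d\ge s$, some equal-weight sum has $E\le0.9\,s^{-1/2}+\epsilon_g$ and $G_1\ge\frac16-\epsilon_g$.*
3. *Weights summing to one always give $G_2\ge s^{-1/2}-\epsilon_g$. If $s\le2^d$ is a power of two, then $G_2(H_s)\ge s^{-0.418}-\epsilon_g$.*

When $\epsilon_g$ is negligible, the factor $\sqrt s$ in part 1 is thus of the right order. A sequence can have smaller discrepancy than MC and still make a constant error in the Gram matrix. Algorithm 1 is polynomially better than MC on the box and polynomially worse on the Gram matrix. It shows what discrepancy minimization can achieve, and we do not recommend it for learning.

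## 6 Conclusion and Future Work

For the Gaussian kernel on a high-dimensional cube with polynomially many features, the room for improving the box discrepancy depends on the bandwidth. At moderate bandwidth and $s\ge d$, MC has the optimal order among non-negative weights. At fixed bandwidth it can be beaten by a power of $s$, but weights summing to one cannot beat the rate $1/s$.

We have not determined the optimal exponent at fixed bandwidth, which lies in $[\alpha,1]$. We conjecture that it is $\alpha$, that is, that Theorem 2 holds for all real frequencies.

## Appendix A: Technical Details

### A.1 Proof of Theorem 1

For $s=2^k$ we have $H_s=\prod_{q\le k}(1+e^{ix_*t_q})/2$. Each factor has mean square $(1-\rho)/2=2^{-2\alpha}$, so $\|H_s\|=s^{-\alpha}$.

For general $s$, split $\{0,\dots,s-1\}$ into consecutive blocks whose lengths are the powers of two in the binary expansion of $s$, largest first. A block of length $2^k$ contributes a unimodular exponential times $2^kH_{2^k}$. Hence

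$$s\|H_s\|\le\sum_{2^k\le s}2^{k(1-\alpha)}\le\frac{s^{1-\alpha}}{1-2^{\alpha-1}}\le5s^{1-\alpha}.$$

Next, use $n=\lfloor\bar gs\rfloor$ zero frequencies and the first $s-n$ frequencies of Algorithm 1. The resulting equal-weight sum satisfies

$$\|F-\bar g\|\le\frac1s+\frac{5(s-n)^{1-\alpha}}s\le6s^{-\alpha}.$$

For the Gaussian kernel, put $I_p=\int_0^1e^{-p\beta t^2}dt$. If $\beta\le1$, then

$$I_2\le1-\tfrac23\beta+\tfrac25\beta^2\le e^{-\beta/4}. \tag{4}$$

Also $I_2-I_1^2\le\beta^2$, since $e^{-\beta t^2}$ ranges over an interval of length at most $\beta$. For $d\ge2$ this gives

$$\|g-\bar g\|^2=I_2^d-I_1^{2d}\le d\beta^2e^{-\beta(d-1)/4}\le C/d.$$

If $\beta>1$, monotonicity and (4) give $\|g-\bar g\|^2\le I_2^d\le e^{-d/4}$. The case $d=1$ is trivial. ∎

### A.2 Proof of Theorem 2

Put $q=2\alpha>1$. We first show that, for $0<p<1$,

$$(p^{-q}-1)\big((1-p)^{-q}-1\big)\ge(2^q-1)^2=\Big(\frac{1+\rho}{1-\rho}\Big)^2. \tag{5}$$

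With $p=1/(1+x)$, the left side equals

$$q^2\int_0^1(1+vx)^{q-1}dv\int_0^1(1+v/x)^{q-1}dv.$$

By Cauchy–Schwarz and $(1+vx)(1+v/x)\ge(1+v)^2$, this is at least $\big(q\int_0^1(1+v)^{q-1}dv\big)^2$. That proves (5).

We now induct on $d$, the case $d=0$ being trivial. If the last coordinate takes only one value, it can be dropped. Otherwise write

$$F=e^{iat_d}F_0+e^{ia't_d}F_1,$$

where $F_0,F_1$ depend on $d-1$ variables and have $s_0,s_1\ge1$ terms, with $s_0+s_1=s$. Put $y_i=F_i(0)$.

Every linear combination of $F_0$ and $F_1$ is two-level with at most $s$ terms. By induction, the Hermitian form

$$Q(z)=\|z_0F_0+z_1F_1\|^2-s^{-q}|z_0y_0+z_1y_1|^2$$

is positive semidefinite. Call its diagonal entries $A_0^2,A_1^2$, with $A_i\ge0$. Its off-diagonal entry satisfies $|Q_{01}|\le A_0A_1$. Induction applied to $F_i$ alone gives

$$A_i^2\ge s^{-q}|y_i|^2\big((s_i/s)^{-q}-1\big).$$

By (5),

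$$(1-\rho)A_0A_1\ge(1+\rho)s^{-q}|y_0y_1|. \tag{6}$$

With $c=\operatorname{sinc}(a-a')\in[-\rho,1]$,

$$\|F\|^2-s^{-q}|F(0)|^2=A_0^2+A_1^2+2c\operatorname{Re}Q_{01}-2(1-c)s^{-q}\operatorname{Re}(y_0\bar y_1).$$

The right side is affine in $c$. At $c=1$ it equals $Q(1,1)\ge0$. At $c=-\rho$ it is at least $2(1-\rho)A_0A_1-2(1+\rho)s^{-q}|y_0y_1|$, which is non-negative by (6). This completes the induction. The bound on $E(F)$ follows from the triangle inequality. ∎

### A.3 Proof of Lemma 3

Expanding the translates of $f$ in a basis gives $f(x+y)=\sum_{l\le r}a_l(x)c_l(y)$. All the factors are linear combinations of translates of $f$, and so are continuous.

Orthonormalize these factors in $L^2$ of the two marginal laws, and take the singular value decomposition of the coefficient matrix. This gives

$$f(x+y)=\sum_l\sigma_lu_l(x)v_l(y),$$

with at most $r$ terms, $\sigma_l\ge0$, and continuous orthonormal systems $(u_l)$ and $(v_l)$. The identity holds almost everywhere for the product law. By continuity, it holds on the whole product of the two supports, which contains $(X,Y)$ almost surely. Therefore

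$$\mathbb E|f(X+Y)|\le\sum_l\sigma_l\,\mathbb E|u_l(X)v_l(Y)|\le\sum_l\sigma_l\le\Big(r\sum_l\sigma_l^2\Big)^{1/2}.$$

Finally, $\sum_l\sigma_l^2=\mathbb E|f(X'+Y')|^2$. ∎

### A.4 Proof of Theorem 4

Taking $Y=-X$ in Lemma 3 gives (2) for functions of rank at most $r$. With $X\sim U^d$, we get

$$|f(0)|^2\le r\|f\|_\Delta^2\le r2^d\|f\|^2. \tag{7}$$

For the other bound, put

$$\omega=\tfrac12\delta_0+\tfrac12\eta.$$

Fix $z\in[-1,1]^d$, and let $X$ have independent coordinates, with $X_k$ uniform on $\{0,z_k\}$. Then $X_k-X'_k$ equals $0$, $z_k$, $-z_k$ with probabilities $\frac12,\frac14,\frac14$. Apply (2) and average over $z\sim\eta^d$. Since $\eta$ is symmetric,

$$|f(0)|^2\le r\int|f|^2d\omega^d=r\,2^{-d}\sum_{J\subseteq[d]}\int|f(0_J,z)|^2\,d\eta^{J^c}(z).$$

For fixed $J$ and $z$, the function $y\mapsto f(y,z)$ on $\mathbb R^J$ has rank at most $r$. The first inequality of (7) gives

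$$|f(0_J,z)|^2\le r\int|f(y,z)|^2\,d\Delta^J(y).$$

By (1), $2^{-d}\sum_J\Delta^J\otimes\eta^{J^c}=\mu^d$. Hence $|f(0)|^2\le r^2\|f\|^2$. ∎

### A.5 Proof of Theorem 6

We first compare $g$ with a polynomial of low rank. Put

$$P_j(x)=\sum_{n<j}\frac{x^n}{n!},\qquad T_j(t)=e^{-\tau}P_j(\tau-\beta|t|^2),\qquad \delta=\beta\sqrt d.$$

**Lemma 9.** *Let $j\ge1$ and $\delta\le1$. There are constants $c_j,C_j>0$, depending only on $j$, such that:*

1. $\|g-T_j\|\le C_je^{-\tau}\delta^j$ *and* $\operatorname{rk}T_j\le\binom{d+j}{j-1}$.
2. *If $2s\le\binom dj$, then every $s$-term sum has $E(F)\ge c_je^{-\tau}\delta^j$.*

*Proof.* Let $Z=(|t|^2-d/3)/\sqrt d$, so that $g=e^{-\tau}e^{-\delta Z}$. Taylor's formula gives

$$|g-T_j|\le e^{-\tau}\delta^j|Z|^je^{|Z|}.$$

Hoeffding's inequality gives $\mu^d(|Z|>x)\le2e^{-2x^2}$, and the norm bound follows. Every translate of $T_j$ is a polynomial of degree at most $j-1$ in the $d+1$ functions $t_1,\dots,t_d,|t|^2$. This gives the rank bound.

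For part 2, let $B$ be uniform on $\{\pm\frac12\}$, so that $\mu=B*U$. Regard $g(x+y)$ and $F(x+y)$ as kernels of operators from $L^2(U^d)$ to $L^2(B^d)$. Their Hilbert–Schmidt distance is $E(F)$, and the second has rank at most $s$.

The first is the $d$-th tensor power of an operator of rank two. With $\gamma(t)=e^{-\beta t^2}$, that operator has squared singular values

$$\lambda_\pm=\tfrac14\int_0^1\big(\gamma(t)\pm\gamma(1-t)\big)^2dt.$$

Jensen's inequality gives $e^{-2\beta/3}\le\lambda_+\le1$. Also $|\gamma(t)-\gamma(1-t)|\ge\beta e^{-\beta}|2t-1|$ and $\beta\le1$, so $\lambda_-\ge\beta^2/100$.

The tensor power has $\binom dj$ squared singular values equal to $\lambda_+^{d-j}\lambda_-^j$. By the Eckart–Young–Schmidt theorem,

$$E(F)^2\ge\Big(\binom dj-s\Big)\lambda_+^{d-j}\lambda_-^j\ge\frac12\Big(\frac dj\Big)^je^{-2\tau}\Big(\frac{\beta^2}{100}\Big)^j.\qquad∎$$

Now let $s\le d^m$, with $d$ large, and suppose that $\delta\le1$. Let $j$ be the least integer with $\binom dj\ge2s$. Then $1\le j\le m+1$, and

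$$\binom{d+j}{j-1}\le2\binom d{j-1}<4s.$$

Combining the two parts of Lemma 9, every $s$-term sum satisfies

$$\operatorname{rk}(F-T_j)\le5s,\qquad\|F-T_j\|\le C_mE(F). \tag{8}$$

If $F(0)=1$, Theorem 4 gives $1-T_j(0)\le5s\,C_mE(F)$. On the other hand,

$$1-T_j(0)=\Pr\big(\mathrm{Poisson}(\tau)\ge j\big)\ge\Pr\big(\mathrm{Poisson}(\tau_0)\ge m+1\big)>0.$$

This proves the theorem when $\delta\le1$.

If $\delta>1$, then (4) and monotonicity in $\beta$ give $\|g\|\le e^{-\sqrt d/8}$. For large $d$ this is at most $1/(2s)$, and Corollary 5 gives $E_1(s)\ge1/(2s)$. ∎

### A.6 Proof of Theorem 7

Here $\delta=3\tau/\sqrt d$, which is at most 1 for large $d$. Constants depend only on $m,\tau_0,\tau_1$.

**Upper bounds.** Equation (3) gives $E_+(s)\le E_{\rm eq}(s)\le s^{-1/2}$. A single zero frequency with weight $\bar g$ gives $E_+(s)\le Cd^{-1/2}$. Theorem 1 gives $E_{\rm eq}(s)\le Cd^{-1/2}$ for $d^{1/(2\alpha)}\le s\le d$.

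For part 3, replace each $t_k^2$ in $T_j$ by $(2-2\cos ht_k)/h^2$. The result is an exponential sum with real weights and at most $(2d+1)^{j-1}$ frequencies. It converges uniformly to $T_j$ on the cube as $h\to0$. Lemma 9 now gives both bounds in part 3.

**Lower bounds.** Since $E_{\rm eq}\ge E_+$, it suffices to consider non-negative weights. For $s\le d/2$, Lemma 9 with $j=1$ gives $E(F)\ge cd^{-1/2}$. Assume from now on that $s>d/2$. The index $j$ in (8) is then at least 2, so $T_j$ is not constant.

We will integrate $F$ and $T_j$ against a matrix of test measures. Non-negative weights make the first matrix of integrals positive semidefinite, while the second stays away from all such matrices.

*Step 1: test measures controlled by the box.* Call $\nu$ *admissible* if it is the law of $X-Y$ for some pair with $X\sim U$ and $Y\sim U$. Mixtures of admissible measures are admissible. Three examples are:

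- $\delta_0$, from $Y=X$;
- $\Delta$, from independent $X$ and $Y$;
- $U$, from $Y=\frac12\operatorname{sign}X-X$.

If $\nu$ is admissible and $\operatorname{rk}f\le r$, then

$$\int|f|\,d\big(\tfrac12\nu+\tfrac12\eta\big)^d\le\sqrt r\,\|f\|. \tag{9}$$

Indeed, for fixed $J$ and $z$, Lemma 3 bounds $\int|f(y,z)|\,d\nu^J(y)$ by $\big(r\int|f(y,z)|^2d\Delta^J(y)\big)^{1/2}$. Average over $J$ and $z\sim\eta^{J^c}$, and use Jensen's inequality and (1).

*Step 2: a positive semidefinite family.* The function

$$\hat\omega(x)=\int_0^1(1+\cos xz)\,z\,dz$$

is continuous and positive, and tends to $\frac12$ at infinity. We can therefore fix an absolute constant $M\ge1$ with $2M\hat\omega\ge1$ everywhere. For $a,a'\in[0,1/(2M)]$, define

$$\nu_{a,a'}=(1-a-a'+Maa')\,\delta_0+(a+a'-2Maa')\,U+Maa'\,\Delta.$$

The coefficients are non-negative and sum to one, so $\nu_{a,a'}$ is admissible. Put $\omega_{a,a'}=\frac12\nu_{a,a'}+\frac12\eta$ and $\psi=1-\hat U$. Since $\hat\Delta=\hat U^2$,

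$$\hat\omega_{a,a'}=\hat\omega\Big(1-\frac{a\psi}{2\hat\omega}\Big)\Big(1-\frac{a'\psi}{2\hat\omega}\Big)+aa'\psi^2\Big(\frac M2-\frac1{4\hat\omega}\Big).$$

At every frequency, this is a positive semidefinite kernel in $(a,a')$. By the Schur product theorem and $\xi_l\ge0$, so is

$$L(a,a')=\int F\,d\omega_{a,a'}^d=\sum_l\xi_l\prod_k\hat\omega_{a,a'}(w_{lk}).$$

*Step 3: comparison with a polynomial.* The measure $\omega_{a,a'}$ has second moment $\frac14+\frac{a+a'}{24}$. Under its $d$-th power, $|t|^2/d$ lies in $[0,1]$ and has variance at most $1/d$. Consequently,

$$\int T_j\,d\omega_{a,a'}^d=p(a+a')+O(d^{-1/2}),\qquad p(y)=e^{-\tau}P_j\Big(\frac\tau4-\frac{\tau y}8\Big).$$

By (8) and (9),

$$|L(a,a')-p(a+a')|\le\epsilon,\qquad\text{where }\epsilon=C\sqrt s\,E(F)+Cd^{-1/2}. \tag{10}$$

*Step 4: the obstruction.* The polynomial $p$ has degree $n=j-1$, with $1\le n\le m$. Restrict $a,a'$ to $\{0,h,\dots,nh\}$, where $h=1/(2Mm)$. Let $L$ and $P$ be the matrices with entries $L(a,a')$ and $p(a+a')$. Define the vectors

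$$u=\Big((-1)^{n-l}\tbinom nl\Big)_{l=0}^n,\qquad v=(1,0,\dots,0).$$

The quantity $u^TPu$ is a finite difference of $p$ of order $2n>n$, and $u^TPv$ is one of order $n$. Thus

$$u^TPu=0,\qquad|u^TPv|=e^{-\tau}(\tau h/8)^n,\qquad0\le v^TPv\le1.$$

Since $L$ is positive semidefinite, $(u^TLv)^2\le(u^TLu)(v^TLv)$. Using (10) and $\|u\|_1=2^n$, we obtain

$$e^{-\tau}(\tau h/8)^n\le2^n\epsilon+2^n\sqrt{\epsilon(1+\epsilon)}.$$

This forces $\epsilon\ge c>0$. For large $d$, it follows that $E(F)\ge c's^{-1/2}$. ∎

### A.7 Proof of Proposition 8

For part 1, let $Y\sim U$. Given $Y$, let $X=\frac12$ with probability $\frac12-Y$, and let $X=-\frac12$ otherwise. Then $X\sim B$ and $X+Y\sim\Delta$, while $B*U=\mu$. Applying Lemma 3 with independent copies of this pair in each coordinate gives

$$\int|F|\,d\Delta^d\le\sqrt s\,\|F\|.$$

The triangle inequality proves part 1.

For part 2, put $n=\lfloor\rho s/(1+\rho)\rfloor$ and

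$$F(t)=\frac1s\Big(n+\sum_{k=1}^{s-n}e^{ix_*t_k}\Big).$$

Under $\mu^d$, its mean is $(n-\rho(s-n))/s=O(1/s)$ and its variance is $(1-\rho^2)(s-n)/s^2$. Hence $\|F\|^2=(1-\rho)/s+O(s^{-2})$, and $\sqrt{1-\rho}<0.9$. Since $\hat\Delta\ge0$,

$$\int F\,d\Delta^d\ge\frac ns\longrightarrow\frac\rho{1+\rho}>\frac16.$$

For part 3, the first claim follows from the first inequality in (7). For $s=2^k$,

$$\|H_s\|_\Delta^2=\Big(\frac{1+\operatorname{sinc}^2(x_*/2)}2\Big)^k=(0.56028\ldots)^k\ge s^{-0.836}.\qquad∎$$
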